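# A short proof of the oracle inequality for unbiased risk estimation in inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cavalier (2006, Theorem 1) states an oracle inequality for the choice of a linear filter from a finite family by unbiased risk estimation. We give a short, self-contained proof, with the same assumptions on the filters, the same remainder term and explicit constants. It needs one Gaussian integral and one maximal inequality. When the filters act on a non-atomic part of the spectral representation, we show that under white noise the original statement can only be read formally. We prove it in that reading as well. We also prove it for the true risk, on any σ-finite measure space, when the noise is a Gaussian field with unit variance and covariance operator at most the identity.

*MSC:* 62G05; 62G20

*Keywords:* Inverse problems; Oracle inequalities; Unbiased risk estimation

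## 1. Introduction

In a statistical inverse problem, an element $f$ of a Hilbert space has to be recovered from

$$Y=Af+\varepsilon\xi, \tag{1}$$

where $A$ is a known bounded operator, $\xi$ is a Gaussian white noise and $\varepsilon>0$. Inverting $A$ amplifies the noise, so the data are filtered, and the filter has to be chosen. A classical rule is to minimize an unbiased estimator of the risk. An oracle inequality compares the outcome with the best filter of the family.

For compact $A$, such an inequality is due to Cavalier, Golubev, Picard and Tsybakov (2002). Cavalier (2006) states it for non-compact operators through the Spectral Theorem, and refers to the earlier proof with sums replaced by integrals. That proof is the only one we know. It bounds a linear form and a quadratic form of the noise at a data-dependent filter, in two separate lemmas. These are then used in two rounds: one compares the risk of the selected estimator with the expected risk function at the selected filter, and the other compares this intermediate quantity with the oracle risk. Related results for direct observations are in Kneip (1994), Arlot and Bach (2009) and Cauchois et al. (2021).

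Here we subtract $1+\delta$ times the criterion from the loss. For each fixed filter the difference is a single Gaussian polynomial of degree two with negative mean, and it is enough to bound the expected maximum of these polynomials. The intermediate quantity never appears, no inequality has to be solved for it, and no tail probability is integrated.

The shift by $1+\delta$ is a known device in empirical risk minimization (see van der Vaart et al., 2006; Lecué and Mendelson, 2012). Lemma 1 is a standard computation (cf. Laurent and Massart, 2000). The comparison of the linear term with that of the oracle, and the elementary bound (15), come from Cavalier et al. (2002). What we add is the weighted maximal inequality of Lemma 2, which lets the shift give the whole theorem in one round.

Two points of the statement in Cavalier (2006) need care. First, the printed criterion contains $(\lambda^2-2\lambda)^2$ where unbiasedness requires $\lambda^2-2\lambda$, and we correct this misprint. Second, the statement involves the square of the noise, which does not exist for white noise on a non-atomic space. Our Theorem 1 covers the cases where the loss exists, and the formal reading in the remaining cases. Theorem 2 gives a version for non-atomic spaces in which nothing is formal.

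Section 2 describes the model, and Section 3 proves the oracle inequality. Section 4, which is not needed for that proof, deals with non-atomic measures. Section 5 gives two examples.

## 2. Model

As in Cavalier (2006), all functions are real-valued. Let $A$ be self-adjoint, positive and injective on a separable Hilbert space $H$. By the Spectral Theorem (Halmos, 1963), there are a σ-finite measure space $(S,\mu)$ and a unitary $U:H\to L^2(\mu)$ such that $UAU^{-1}$ is multiplication by a bounded function $b>0$. With $\theta=Uf$ and $\sigma=1/b$, model (1) becomes

$$X=\theta+\tau\eta,\qquad \tau=\varepsilon\sigma, \tag{2}$$

where $\eta=U\xi$ is a white noise on $L^2(\mu)$, because $U$ preserves inner products. We write $\|\cdot\|$ for the norm of $L^2(\mu)$.

After rescaling $U$, the atoms of $\mu$ have mass one. This normalization is implicit in the risk formula (5) below. The values $\eta_k$ of $\eta$ on the atoms are then independent $\mathcal N(0,1)$ variables.

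The noise enters the problem only through the expressions $\int v\eta\,d\mu+\int a(\eta^2-1)\,d\mu$. For $v\in L^2(\mu)$ and $a\in L^2(\mu)\cap L^\infty(\mu)$, we define them by

$$\zeta(v,a)=\langle\eta,v\rangle+\sum_{\text{atoms }k}a_k(\eta_k^2-1). \tag{3}$$

This variable is centered and linear in $(v,a)$. If $a$ vanishes off the atoms, (3) involves no convention. On the non-atomic part it uses the formal rule $\eta^2\,d\mu=d\mu$, which yields the risk formula of Cavalier (2006).

**Lemma 1.** *If $\min(\|a\|,\|a\|_\infty)\le 1/4$, then*

$$\mathbf E\,e^{\zeta(v,a)}\le\exp(\|v\|^2+2\|a\|^2).$$

**Proof.** Taking one term for each atom and one for the non-atomic part of $\langle\eta,v\rangle$, we can write

$$\begin{gathered}\zeta(v,a)=\sum_j\big(p_jg_j+q_j(g_j^2-1)\big),\\ \sum_j p_j^2\le\|v\|^2,\qquad \sum_j q_j^2\le\|a\|^2,\qquad |q_j|\le\|a\|_\infty,\end{gathered} \tag{4}$$

with independent $g_j\sim\mathcal N(0,1)$. In particular $|q_j|\le1/4$. For $|q|\le 1/4$,

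$$\log\mathbf E\,e^{pg_j+q(g_j^2-1)}=\frac{p^2}{2(1-2q)}-q-\frac12\log(1-2q)\le p^2+2q^2,$$

since $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. Independence and Fatou's lemma give the result. □

Let $\Lambda\subset L^2(\mu)$ be a family of $N$ filters. To $\lambda\in\Lambda$ we attach the estimator $\lambda X$, its loss $\ell_\lambda=\|\lambda X-\theta\|^2$ and its risk

$$R_\lambda=R_\varepsilon[\lambda,\theta]=\|(1-\lambda)\theta\|^2+\|\tau\lambda\|^2. \tag{5}$$

With $h_\lambda=\lambda^2-2\lambda$, the criterion and the selected filter are

$$\mathcal U_\lambda=\int h_\lambda(X^2-\tau^2)\,d\mu+\|\tau\lambda\|^2,\qquad \lambda^*=\arg\min_{\lambda\in\Lambda}\mathcal U_\lambda, \tag{6}$$

with ties broken by any measurable rule. The criterion has the usual form $\int h_\lambda X^2d\mu+2\varepsilon^2\int\sigma^2\lambda\,d\mu$ when $\sigma^2\lambda$ is integrable, which we need not assume.

We make the assumptions (10)–(12) of Cavalier (2006): for every $\lambda\in\Lambda$,

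$$0<\|\sigma\lambda\|<\infty,\quad \|\lambda\|_\infty\le1,\quad \|\sigma^2\lambda\|_\infty<\infty,\quad \|\sigma^2\lambda\|^2\le C_1\|\sigma^2\lambda^2\|^2. \tag{7}$$

They imply that $\sigma\lambda$ is bounded, that $0<\|\sigma^2\lambda^2\|<\infty$ and that $C_1\ge1$. Expanding the squares gives

$$\begin{aligned}\ell_\lambda&=R_\lambda+\zeta\big(-2\tau\lambda(1-\lambda)\theta,\ \tau^2\lambda^2\big),\\ \mathcal U_\lambda+\|\theta\|^2&=R_\lambda+\zeta\big(2\tau h_\lambda\theta,\ \tau^2h_\lambda\big).\end{aligned} \tag{8}$$

If the filters vanish off the atoms, these are identities for the true loss and criterion. Otherwise they are the formal meaning of $\ell_\lambda$ and $\mathcal U_\lambda$ (see Section 4).

The remainder term is built from the quantities

$$\rho(\lambda)=\frac{\|\sigma^2\lambda\|_\infty}{\|\sigma^2\lambda^2\|},\qquad \rho=\max_{\lambda}\rho(\lambda),\qquad T=\frac{\max_\lambda\|\sigma\lambda\|_\infty^2}{\min_\lambda\|\sigma\lambda\|_\infty^2},$$

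$$M=\sum_{\lambda}e^{-1/\rho(\lambda)},\qquad L=L_\Lambda=\log(NT)+\rho^2\log^2(MT),$$

$$\omega(x)=\max_{\lambda}\|\sigma\lambda\|_\infty^2\,I\big\{\|\sigma\lambda\|^2\le x\|\sigma\lambda\|_\infty^2\big\},\qquad x>0,$$

where $\lambda$ ranges over $\Lambda$. Pointwise suprema in place of essential ones could only increase $\omega$. Note that $L\ge\log2$: this is clear if $N\ge2$, and $L=1$ if $N=1$.

## 3. Oracle inequality

The quantities $N$, $M$ and $T$ are all handled by the next lemma. We write $y_+=\max(y,0)$.

**Lemma 2.** *Let $w_\lambda>0$, $\lambda\in\Lambda$, be numbers with $\max w_\lambda\le T\min w_\lambda$. Let $Z_\lambda$ be random variables such that*

$$\mathbf E\,e^{uZ_\lambda}\le e^{u^2}\quad\text{for }0\le u\le\max(1,1/\rho(\lambda)). \tag{9}$$

*Then $\Delta=\max_\lambda w_\lambda\big((Z_\lambda)_+^2-49L\big)$ satisfies $\mathbf E\Delta\le0$.*

**Proof.** Put $t=1+\sqrt L$. By the definition of $L$,

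$$t^2\ge\log(NT),\qquad t/\rho(\lambda)\ge1/\rho(\lambda)+\log(MT).$$

Apply (9) with $u$ the point of $[1,t]$ nearest to $1/\rho(\lambda)$. Since $y_+^2\le e^{uy}$ for $u\ge1$,

$$\mathbf E(Z_\lambda-2t)_+^2\le e^{u^2-2ut}\le e^{-ut}\le e^{-t^2}+e^{-t/\rho(\lambda)}\le\frac1T\Big(\frac1N+\frac{e^{-1/\rho(\lambda)}}M\Big).$$

These bounds add up to $2/T$. Moreover $z_+^2\le8t^2+2(z-2t)_+^2$, and $8t^2+4\le20+16L\le49L$. Hence

$$\Delta\le2\Big(\max_\lambda w_\lambda\Big)\sum_\lambda(Z_\lambda-2t)_+^2-4\min_\lambda w_\lambda,$$

and the right-hand side has non-positive mean. □

**Theorem 1.** *Assume (7), and let $\ell_\lambda$ and $\lambda^*$ be given by (8) and (6). Put $\gamma=70\sqrt{C_1}$. Then for every $\theta\in L^2(\mu)$ and every $B\ge2\gamma$,*

$$\mathbf E\,\ell_{\lambda^*}\le\Big(1+\frac{2\gamma}B\Big)\min_{\lambda\in\Lambda}R_\varepsilon[\lambda,\theta]+\gamma B\varepsilon^2L_\Lambda\,\omega(B^2L_\Lambda). \tag{10}$$

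*If the filters vanish off the atoms of $\mu$, the left-hand side is the true risk $\mathbf E\|f^*-f\|^2$ of $f^*=U^{-1}(\lambda^*X)$.*

This is inequality (13) of Cavalier (2006), with $B_0=\gamma_1=140\sqrt{C_1}$ and $\gamma_2=70\sqrt{C_1}$.

**Proof.** Let $\nu\in\Lambda$ minimize $R_\lambda$, and put

$$\delta=2\gamma/B\le1,\qquad w_\lambda=\max\big(\|\tau\lambda\|_\infty^2,\|\tau\nu\|_\infty^2\big).$$

Then $\max w_\lambda\le T\min w_\lambda$.

*The shift.* Let $V_\lambda=\mathcal U_\lambda+\|\theta\|^2-\zeta(2\tau h_\nu\theta,0)$. The added terms do not depend on $\lambda$, so $V_{\lambda^*}\le V_\nu$. Also $\mathbf EV_\nu=R_\nu$. By (8),

$$\ell_\lambda-(1+\delta)V_\lambda=\zeta(v_\lambda,a_\lambda)-\delta R_\lambda,$$

where

$$v_\lambda=-2\tau\theta\big[\lambda(1-\lambda)+(1+\delta)(h_\lambda-h_\nu)\big],\qquad a_\lambda=\tau^2\lambda(2+2\delta-\delta\lambda).$$

Therefore

$$\mathbf E\,\ell_{\lambda^*}\le(1+\delta)R_\nu+\mathbf E\max_\lambda\big\{\zeta(v_\lambda,a_\lambda)-\delta R_\lambda\big\}. \tag{11}$$

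*The coefficients.* We have $h_\lambda-h_\nu=(\nu-\lambda)\big[(1-\lambda)+(1-\nu)\big]$. The functions $\tau\lambda$ and $\tau\nu$ are bounded by $\sqrt{w_\lambda}$. The functions $(1-\lambda)\theta$ and $(1-\nu)\theta$ have norm at most $\sqrt{R_\lambda}$, because $R_\nu\le R_\lambda$. Thus

$$\|v_\lambda\|\le2(1+2\cdot4)\sqrt{w_\lambda R_\lambda}=18\sqrt{w_\lambda R_\lambda}. \tag{12}$$

Next, $|a_\lambda|\le5\tau^2|\lambda|$ and $\|\tau^2\lambda^2\|\le\sqrt{w_\lambda R_\lambda}$. So (7) and the definition of $\rho(\lambda)$ give

$$\|a_\lambda\|\le5\sqrt{C_1w_\lambda R_\lambda},\qquad \|a_\lambda\|_\infty\le5\rho(\lambda)\sqrt{w_\lambda R_\lambda}. \tag{13}$$

Since $C_1\ge1$ and $18^2+2\cdot5^2\le20^2$, Lemma 1 with (12) and (13) shows that (9) holds for

$$Z_\lambda=\frac{\zeta(v_\lambda,a_\lambda)}{20\sqrt{C_1w_\lambda R_\lambda}}.$$

*The maximum.* Let $\Delta$ be as in Lemma 2. The inequality $2xy\le x^2+y^2$ gives

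$$\zeta(v_\lambda,a_\lambda)\le\gamma\Big(\frac{R_\lambda}B+\frac{Bw_\lambda(Z_\lambda)_+^2}{49}\Big)\le\gamma\Big(\frac{R_\lambda}B+BLw_\lambda+\frac{B\Delta}{49}\Big). \tag{14}$$

By the definition of $\omega$, each filter satisfies either $\|\tau\lambda\|_\infty^2\le\varepsilon^2\omega(x)$ or $\|\tau\lambda\|_\infty^2<\|\tau\lambda\|^2/x\le R_\lambda/x$. Applying this to $\lambda$ and to $\nu$, we get

$$w_\lambda\le R_\lambda/x+\varepsilon^2\omega(x). \tag{15}$$

Insert (15), with $x=B^2L$, in (14). For all $\lambda$,

$$\zeta(v_\lambda,a_\lambda)-\delta R_\lambda\le\gamma B\varepsilon^2L\,\omega(B^2L)+\gamma B\Delta/49.$$

Since $\mathbf E\Delta\le0$, inequality (10) follows from (11). □

**Remark.** The theorem applies to any bounded injective $A$. Write $A=J(A^*A)^{1/2}$ with $J$ an isometry. Then $J^*Y$ follows model (1) with the operator $(A^*A)^{1/2}$ and the white noise $J^*\xi$.

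## 4. Non-atomic measure $\mu$

We first show that the restriction in the last sentence of Theorem 1 cannot be removed.

**Proposition 1.** *Let $\eta$ be a white noise, and let $\lambda$ satisfy (7). If $\lambda$ does not vanish almost everywhere off the atoms, then the true loss $\|\lambda X-\theta\|^2$ is almost surely infinite.*

**Proof.** There are $c>0$ and a non-atomic set $D$ of positive measure on which $|\tau\lambda|\ge c$. The space $L^2(D)$ has infinite dimension. So we can choose unit vectors $e_1,e_2,\dots$ in it, with $e_j$ orthogonal to $e_i$ and to $\tau^2\lambda^2e_i$ for all $i<j$.

The coefficients of $\tau\lambda\eta$ on this orthonormal system are the variables $\langle\eta,\tau\lambda e_j\rangle$. They are independent centered Gaussians with variance at least $c^2$, so almost surely they are not square summable. The same then holds for $\lambda X-\theta$, since $(1-\lambda)\theta\in L^2(\mu)$. □

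Thus, for white noise and Lebesgue measure, (10) is false for the true risk, even when $N=1$. Theorem 1 is then only a statement about the formal expressions (8).

For (5) to be a true risk on such a space, we take a noise with unit variance at each point, as in Mathé et al. (2019). Precisely, let $\eta$ be a jointly measurable centered Gaussian field on $S$ such that

$$\mathbf E\,\eta(s)^2=1\quad(s\in S),\qquad \mathbf E\Big(\int v\eta\,d\mu\Big)^2\le\|v\|^2\quad(v\in L^1\cap L^2). \tag{16}$$

White noise on $\mathbb N$ with the counting measure is one such field. Under (7) and (16), $\lambda X\in L^2(\mu)$ almost surely and its risk is (5), by Fubini's theorem. If $\sigma^2\lambda$ is not integrable, the integral in (6) is a mean-square limit over sets $S_n\uparrow S$ of finite measure. Its existence is part of the proof below.

**Theorem 2.** *Let $\mu$ be any σ-finite measure. Assume (7), and let the noise in (2) be a field as in (16). Then (10) holds, for the same $\theta$, $B$ and $\gamma$, with the true risk $\mathbf E\|\lambda^*X-\theta\|^2$ on the left.*

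**Proof.** Section 3 uses only (8), Lemma 1 and the fact that $\zeta$ is centered and linear. We check these for

$$\zeta(v,a)=\int\big(v\eta+a(\eta^2-1)\big)\,d\mu.$$

Suppose first that $v\in L^1\cap L^2$ and $a\in L^1\cap L^\infty$. We show that (4) holds.

Let $G\subset L^2(\mathbf P)$ be the closed span of the $\eta(s)$, which is separable by joint measurability. The operator $\int a(s)\,\eta(s)\otimes\eta(s)\,d\mu(s)$ on $G$ is an integral of rank-one projections against an integrable weight. It is therefore compact and self-adjoint. Let $(g_j)$ be an orthonormal basis of eigenvectors, with eigenvalues $q_j$. The $g_j$ are independent $\mathcal N(0,1)$ variables.

Put $\psi_j(s)=\mathbf E[g_j\eta(s)]$ and $p_j=\int v\psi_j\,d\mu=\mathbf E[g_j\int v\eta\,d\mu]$. Then

$$\int a\psi_i\psi_j\,d\mu=q_jI\{i=j\},\qquad \sum_j\psi_j(s)^2=1,\qquad \sum_jp_j^2\le\|v\|^2.$$

The second relation is Parseval's identity. The third follows from Bessel's inequality and (16). It holds for every $v\in L^1\cap L^2$, so $\|\psi_j\|\le1$. Hence $|q_j|\le\|a\|_\infty$ and, by the Cauchy–Schwarz inequality,

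$$\sum_jq_j^2\le\sum_j\int a^2\psi_j^2\,d\mu=\|a\|^2.$$

For $\eta^{(n)}=\sum_{j\le n}g_j\psi_j$ we have

$$\int\Big(v\eta^{(n)}+a\big[(\eta^{(n)})^2-\mathbf E(\eta^{(n)})^2\big]\Big)d\mu=\sum_{j\le n}\big(p_jg_j+q_j(g_j^2-1)\big).$$

For each $s$, $\eta^{(n)}(s)\to\eta(s)$ in $L^2(\mathbf P)$, with second moments at most one. By dominated convergence, the left-hand side tends to $\zeta(v,a)$ in $L^1(\mathbf P)$. This proves (4), and with it Lemma 1, for integrable $v$ and $a$.

By (4), $\mathbf E\,\zeta(v,a)^2\le\|v\|^2+2\|a\|^2$. So for $v\in L^2$ and $a\in L^2\cap L^\infty$, the variables $\zeta(vI_{S_n},aI_{S_n})$ converge in mean square. The limit $\zeta(v,a)$ is centered and linear, and Lemma 1 passes to it by Fatou's lemma. Expanding the squares now gives (8) for the true loss and criterion. □

## 5. Examples

**Example 1.** Let $A$ be compact, so that $S=\mathbb N$ with the counting measure. Theorem 1 is then the oracle inequality of Cavalier et al. (2002), with explicit constants. For projection filters $\lambda^2=\lambda$, so $C_1=1$ and $\gamma=70$.

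**Example 2.** Consider convolution on $\mathbb R$ observed in white noise,

$$dY(t)=r*f(t)\,dt+\varepsilon\,dW(t),$$

where $r\in L^1(\mathbb R)$ is even and $b(s)=\int r(t)\cos(st)\,dt>0$ for all $s$. This operator is not compact on $L^2(\mathbb R)$. It becomes multiplication by $b$ under the real unitary Hartley transform

$$Uf(s)=\int k(s,t)f(t)\,dt,\qquad k(s,t)=\frac{\cos(st)+\sin(st)}{\sqrt{2\pi}}.$$

Suppose that $r*f$ is known to vanish outside $[-\pi,\pi]$. This holds, for instance, if $r(t)=(1-|t|)_+^2$ and $f$ is supported in $[-2,2]$. In that case $b(s)=4(s-\sin s)/s^3>0$.

The observations outside $[-\pi,\pi]$ are pure noise. Discarding them leaves a weighted noise of the kind considered by Mathé et al. (2019), and

$$X(s)=\frac1{b(s)}\int_{-\pi}^{\pi}k(s,t)\,dY(t)$$

satisfies (2) with $\eta(s)=\int_{-\pi}^\pi k(s,t)\,dW(t)$. Condition (16) holds, because

$$\mathbf E\,\eta(s)^2=\frac1{2\pi}\int_{-\pi}^\pi\big(1+\sin(2st)\big)\,dt=1,\qquad \mathbf E\Big(\int v\eta\,ds\Big)^2=\int_{-\pi}^\pi(Uv)^2\,dt\le\|v\|^2.$$

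Any finite family of band-limited filters $\lambda(s)=I\{|s|\le c\}$, $c>0$, satisfies (7) with $C_1=1$. Theorem 2 therefore gives (10), with $\gamma=70$, for the true $L^2(\mathbb R)$ risk.
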